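# Refining Piecewise-Linear Relaxations with Implication Cuts: Smoothed Convergence and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implication cuts strengthen piecewise-linear relaxations of mixed-integer nonlinear programs in the space of the interval-selection variables. Braun, Burlacu, Kuen and Rolsing proposed combining them with adaptive refinement. We analyze the simplest such combination: solve the linear relaxation with all cuts, bisect the segments in its support, and repeat. Suppose that the model is bounded and smooth, satisfies a quantitative constraint qualification, and has independent random costs of bounded density. If its graph is acyclic, the loop reaches accuracy $\epsilon$ without branching. The expected numbers of rounds and breakpoints are then polynomial in the model size, in $\log(1/\epsilon)$ and in the constants of these assumptions. For arbitrary graphs, the same bounds hold if one branches on a feedback vertex set. We also determine the possible limits when cycles are left unbroken. The projections of the limit relaxations of rational mixed-binary linear models with three variables per row are exactly the subsets of the unit cube described by recursively enumerable systems of linear inequalities. Hence it is undecidable whether refinement closes the root gap, and no computable function bounds the number of breakpoints needed when it does.

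**Keywords:** Piecewise-Linear Relaxations, Mixed-Integer Nonlinear Programming, Multipartite Implication Polytope, Adaptive Refinement, Smoothed Analysis, Undecidability

## 1 Introduction

Mixed-integer nonlinear programs (MINLPs) are often solved by replacing each nonlinear function with a piecewise-linear (PWL) relaxation. The resulting mixed-integer linear program is expensive for two reasons. High accuracy calls for many breakpoints. Moreover, the linear relaxation is weak, so the solver has to branch on the variables that select the segments.

Adaptive refinement addresses the first difficulty by inserting breakpoints near the current solution [4, 10], at the price of one mixed-integer program per round. Cutting planes address the second. Burlacu, Gemander and Kuen [5] introduced the bipartite implication polytope. Braun, Burlacu, Kuen and Rolsing [3] extended it to the multipartite implication polytope (MPIP) and used its inequalities to couple selection variables along expression trees. Related relaxations built from axis-aligned cells appear in [18]. The experiments in [3] show large speedups on fixed grids, and that paper closes by proposing an adaptive version. This raises the question whether refinement and cuts together can replace branching, and how many breakpoints that takes.

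Existing guarantees leave this open. For polynomial problems of treewidth $\omega$, Bienstock and Muñoz [2] construct linear programs whose size grows roughly like $(1/\epsilon)^{\omega+1}$. Spatial branching with second-order relaxations needs only $O(\log(1/\epsilon))$ nodes near a nondegenerate minimizer, but the constant is in general exponential in the dimension [17]. Coarse-to-fine dynamic programming [13] refines along the current optimal path, much as we do. To our knowledge, no bound polynomial in both the dimension and $\log(1/\epsilon)$ is known for these schemes on general nonconvex tree-structured models.

**Contribution.** We study a parameter-free loop that solves the linear relaxation with all MPIP cuts and bisects the segments used by the solution. We prove two theorems.

Theorem 1 concerns smooth bounded models that satisfy a quantitative constraint qualification and have independent random costs of bounded density. If branching is applied only to a set of variables meeting all cycles of the model graph, the loop converges linearly, with a polynomial bound on the rate. Acyclic models need no branching at all. The MPIP cuts are only first-order accurate, and the PWL rows alone can leave a constant gap. The proof shows that the PWL rows cancel the first-order error of the cuts.

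Theorem 2 determines the possible limits of the relaxation when cycles remain. Already for mixed-binary linear models, every closed convex subset of the cube with a recursively enumerable linear description occurs as a projection, and no other set does. This contrasts with the split closure, which is a polyhedron [6]. It follows that exactness is undecidable and that convergence can be slower than any prescribed computable rate. The undecidability carries over to sparse moment hierarchies without the running intersection property.

Several tools are adapted from other areas. The limit relaxation is the local consistency relaxation of graphical models [15, 16]. Lemma 3 is a continuous analogue of the isolation argument of Beier and Vöcking [1]. Průša and Werner [11] encoded finite linear systems in local marginals, and Lemma 5 does so for equations between measures. The encoding of polynomials by linear recursions over words comes from the theory of rational series [14].

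**Structure of the Paper.** Section 2 defines the relaxation and the loop and describes their limit. Section 3 proves the convergence rate. Section 4 treats models with cycles, with the main construction deferred to Appendix A. Section 5 concludes.

## 2 The Implication Closure and its Connection to Adaptive Refinement

We first fix the model and its relaxation. We then state the loop and identify its limit. Throughout, $\|\cdot\|$ is the maximum norm.

### 2.1 Models and Their Root Relaxations

We consider models

$$\min\ c^\top\chi\quad\text{s.t.}\quad g_i(\chi):=\sum_{v\in[n]}g_{iv}(\chi_v)=0\ \ (i\in[m]),\qquad \chi\in B:=\prod_{v\in[n]}B_v, \tag{1}$$

where each $B_v$ is $[0,1]$ or $\{0,1\}$ and each $g_{iv}$ is in $C^2[0,1]$. The feasible set is $X$ and the optimal value is $\mathrm{opt}$. A bounded MINLP built from sums, products and smooth univariate functions takes this form after introducing variables for expression-tree nodes and slacks, expanding integers in binary, and scaling. For instance, $\xi=\chi_1\chi_2$ becomes $2p=\chi_1+\chi_2$ and $2\xi=4p^2-\chi_1^2-\chi_2^2$.

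The rows are partitioned into *blocks*, such as single rows or the two rows of a product. Block $t$ involves a set $S_t$ of variables and has the solution set $X_t\subseteq\prod_{v\in S_t}B_v$. The *model graph* joins each block to its variables. A *feedback set* is a set $F$ of variables whose deletion leaves a forest.

A *discretization* divides the range of each continuous variable into closed segments $I^v_j$. A binary variable has the two segments $\{0\}$ and $\{1\}$. Let $\alpha_{ivj}s+\beta_{ivj}$ be the secant of $g_{iv}$ on $I^v_j$, taken to be constant on a one-point segment. Its error is at most $e_{ivj}:=\frac18|I^v_j|^2\max|g_{iv}''|$. Let $\Phi_t$ be the set of index vectors $(j_v)_{v\in S_t}$ whose cell $\prod_{v\in S_t}I^v_{j_v}$ meets $X_t$. The *root relaxation* is

$$x^v\ge0,\qquad \sum_jx^v_j=1\qquad\text{for all }v, \tag{2a}$$

$$\hat\chi^v_j\in x^v_j\,I^v_j,\qquad \chi_v=\sum_j\hat\chi^v_j\qquad\text{for all }v,j, \tag{2b}$$

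$$\Big|\sum_{v,j}\big(\alpha_{ivj}\hat\chi^v_j+\beta_{ivj}x^v_j\big)\Big|\le\sum_{v,j}e_{ivj}x^v_j\qquad\text{for all }i, \tag{2c}$$

$$(x^v)_{v\in S_t}\in\operatorname{conv}\big\{(\mathbf e_{j_v})_{v\in S_t}:\mathbf j\in\Phi_t\big\}\qquad\text{for all }t. \tag{2d}$$

Constraints (2a)–(2c) are the linear relaxation of the multiple-choice model. The polytope in (2d) is the set-valued MPIP of [3], with one variable of the block regarded as implied. We allow combinations that admit no implied index, which amounts to adding a dummy index whose variable is fixed to zero. With at most $N$ segments per variable, (2d) can be written with at most $N^{|S_t|}$ multipliers.

The minimum of $c^\top\chi$ over (2) is the *root bound*, and its distance to $\mathrm{opt}$ is the *root gap*. Refinement alone does not close this gap.

**Example 1.** Minimize $2\chi_1-3\chi_2+\chi_3$ subject to $\chi_2=\chi_1^2$ and $\chi_3=\chi_2^2$. The model graph is a path. On $X$ the objective equals $\chi_1(1-\chi_1)^2(2+\chi_1)$, so $\mathrm{opt}=0$. Without (2d), the first variable can put weight $\frac12$ on each of $0$ and $1$, while the other two are concentrated at $\frac12$ and $\frac14$. This gives the value $-\frac14$ for every discretization.

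### 2.2 The Refinement Loop

Fix a set $F$ of variables. Start with one segment per continuous variable and repeat the following *round*.

1. For every way of fixing the vectors $x^v$, $v\in F$, to unit vectors, minimize $c^\top\chi$ over (2). Take an optimal vertex of the best of these linear programs, and call its value $z$.
2. Bisect every segment $I^v_j$ of a continuous variable with $x^v_j>0$.

Always $z\le\mathrm{opt}$. A round solves at most $N^{|F|}$ linear programs, and only the root relaxation if $F=\emptyset$.

### 2.3 The Limit of the Root Relaxations

**Definition 1.** The *implication closure* is the set of all $\chi$ that extend to a point of (2) for every discretization. The minimum of $c^\top\chi$ over it is the *closure bound*.

A *consistent family* consists of probability measures $\mu_v$ on $B_v$ and $\mu_t$ on $X_t$ such that $\mu_t$ has marginal $\mu_v$ for every $v\in S_t$. Its *mean* is the vector of the means of the $\mu_v$.

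**Lemma 1.** *The closure is the set of means of consistent families. Moreover, consider a sequence of points of (2), for varying discretizations, in which the largest length of a segment with $x^v_j>0$ tends to zero. Then every cluster point of the vectors $\chi$ lies in the closure.*

*Proof.* Take a consistent family and a discretization. Assign each value to the leftmost segment containing it. Let $x^v_j$ and $\hat\chi^v_j$ be the mass and the first moment of $\mu_v$ on the values assigned to $I^v_j$. Then (2a) and (2b) hold, and $\mu_t$ supplies the convex combination in (2d). If row $i$ belongs to block $t$, then $\sum_v\int g_{iv}\,d\mu_v=\int g_i\,d\mu_t=0$, which gives (2c). So the mean lies in the closure.

Now take a point of (2) whose used segments have length at most $h$. Let $\mu_v$ put mass $x^v_j$ at $\hat\chi^v_j/x^v_j$ whenever $x^v_j>0$. Its mean is $\chi_v$. Let $\mu_t$ put the weight of each cell in (2d) on a point of $X_t$ in that cell. The marginal of $\mu_t$ at $v$ arises from $\mu_v$ by moving mass over distances at most $h$. As $h\to0$, weak limits along subsequences therefore form consistent families, and every cluster point is a mean. Applying this to a fixed point of the closure and to uniform grids completes the proof. □

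Each dyadic segment is bisected at most once, so only finitely many rounds use a segment longer than a given $h>0$. By Lemma 1, the loop with $F=\emptyset$ either meets an infeasible linear program, in which case the closure is empty, or its values converge to the closure bound.

## 3 The Convergence Rate When All Cycles Are Broken

In this section $F$ is a feedback set. We fix $L\ge1$ such that $\sum_v\max|g_{iv}'|\le L$ and $\sum_v\max|g_{iv}''|\le L$ for every row $i$.

### 3.1 Regular Models

We require that almost feasible points can be repaired, and that this can be done locally without moving away from active bounds.

**Definition 2.** Let $\kappa\ge2$. A feasible model is *$\kappa$-regular* if for all $\chi^*\in X$ and $\chi\in B$ there is a $\chi'\in X$ such that

- (i) $\|\chi'-\chi\|\le\kappa\|g(\chi)\|$, and
- (ii) if $\|\chi-\chi^*\|\le1/\kappa$, then $|\chi'_v-\chi^*_v|\le|\chi_v-\chi^*_v|$ for every $v$ with $\chi^*_v\in\{0,1\}$.

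**Example 2.** The following feasible models are $\kappa$-regular for some $\kappa$.

*Expression graphs with free leaves.* Suppose that each row defines one variable from earlier ones, and that the defined variables lie in $(0,1)$ for all values of the leaves. Obtain $\chi'$ by keeping the leaves and re-evaluating the rest. Then $\kappa$ is a bound on the amplification of errors during evaluation.

*Models with linearly independent active gradients.* Suppose that at every feasible point the Jacobian columns of the variables in $(0,1)$ have rank $m$. By compactness and the implicit function theorem, a small residual can be removed by changing only coordinates that are uniformly far from their bounds. For residuals bounded away from zero, take $\chi'=\chi^*$.

*Models with affine rows.* Fix the binary variables as in $\chi$, add the inequalities in (ii) if they are required, and apply Hoffman's error bound [7]. If the binary pattern is infeasible, the residual is bounded away from zero and $\chi'=\chi^*$ works.

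### 3.2 Three Estimates

A *cell point* is a point satisfying (2a), (2b) and (2d) in which all $x^v$ are unit vectors. It need not satisfy (2c). The first lemma rests on the standard gluing of marginals along a forest; see [15], and [5] for chains of implication polytopes.

**Lemma 2.** *The vertex chosen in a round is a convex combination of at most $2m+1$ cell points.*

*Proof.* Let $Q$ be the polytope given by (2a), (2b), (2d) and the fixing of $F$, and take a point of $Q$. For each block, (2d) gives a distribution on $\Phi_t$ with marginals $x^v$. The indices of the variables in $F$ are deterministic. Traverse the forest that remains after deleting $F$, sampling each block conditionally on the at most one variable outside $F$ that has already been sampled. Variables in no block are sampled from $x^v$. This yields a random index vector that is admissible for every block and has marginals $x^v$.

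When index $j$ is drawn for $v$, give the variable the value $\hat\chi^v_j/x^v_j$. The result is a random cell point whose expectation is the given point. Hence all vertices of $Q$ are cell points.

The linear program intersects $Q$ with $2m$ halfspaces, so each of its vertices lies in a face of $Q$ of dimension at most $2m$. Carathéodory's theorem gives the claim. □

We fix one such representation, with positive weights, in each round. Next we show that random costs produce global quadratic growth.

**Lemma 3.** *Let $X\subseteq[0,1]^n$ be nonempty and compact, let $c_1,\dots,c_n$ be independent with densities at most $\phi$, and let $\rho>0$. With probability at least $1-2n\phi\rho$, there is a $\chi^*\in X$ with*

$$c^\top\chi\ge c^\top\chi^*+\rho\|\chi-\chi^*\|^2\qquad\text{for all }\chi\in X. \tag{3}$$

*Proof.* Fix $v$ and all costs except $c_v$. Call a value of $c_v$ *good* if some $\chi^*\in X$ satisfies

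$$c^\top\chi\ge c^\top\chi^*+\rho(\chi_v-\chi_v^*)^2\qquad\text{for all }\chi\in X.$$

For $a\in\mathbb R$, choose a minimizer $\chi^a$ of $\sum_{u\ne v}c_u\chi_u+a\chi_v-\rho\chi_v^2$ over $X$. If $c_v=a-2\rho\chi^a_v$, this function differs from $c^\top\chi-\rho(\chi_v-\chi^a_v)^2$ by a constant. So $a-2\rho\chi^a_v$ is good.

Comparing the optimality conditions for two values of $a$ shows that $\chi^a_v\in[0,1]$ is nonincreasing in $a$. Thus $a\mapsto a-2\rho\chi^a_v$ is increasing and unbounded in both directions, and its jumps have total length at most $2\rho$. All values outside these jumps are good. Hence $c_v$ fails to be good with probability at most $2\phi\rho$.

If all $n$ costs are good, all minimizers agree in every coordinate. Taking the maximum over $v$ gives (3). □

The third estimate combines the two parts of the relaxation. The cuts ensure that the solution is a mixture of nearly feasible points. The rows (2c) allow us to evaluate these points by a Lagrangian, which is insensitive to their repair to first order near the optimum. Put

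$$A:=3n\kappa^4L^3.$$

**Lemma 4.** *Let the model be $\kappa$-regular, let $\|c\|\le1$, and let (3) hold for some $\rho\in[0,1]$. In every round, one of the cell points $\chi$ in the representation satisfies*

$$0\le\mathrm{opt}-z\le Ah(r+h)-\rho r^2,\qquad \|g(\chi)\|\le Ah,\qquad c^\top\chi\le z+Ah, \tag{4}$$

*where $h$ is the length of its longest selected segment and $r=\|\chi-\chi^*\|$.*

*Proof.* **Multipliers.** By (i), the point $\chi^*$ minimizes $c^\top\chi+n\kappa\|g(\chi)\|$ over $B$. Consider the polytope of directions $d=\chi-\chi^*$, where $\chi\in B$ has the same binary coordinates as $\chi^*$. Differentiating along $d$ gives

$$\max_{\|\lambda\|_1\le n\kappa}\big(c^\top d+\lambda^\top g'(\chi^*)d\big)\ge0 .$$

By the minimax theorem, one $\lambda$ with $\|\lambda\|_1\le n\kappa$ works for all such $d$. Put

$$\Lambda(\chi)=c^\top\chi+\lambda^\top g(\chi),\qquad w=\nabla\Lambda(\chi^*),\qquad M=n\kappa L.$$

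For a continuous variable $v$ we then have $w_v=0$ if $0<\chi_v^*<1$, $w_v\ge0$ if $\chi_v^*=0$, and $w_v\le0$ if $\chi^*_v=1$. On $[0,1]^n$ we also have

$$\|\nabla\Lambda(\chi)\|_1\le2M,\qquad\|\nabla\Lambda(\chi)-w\|_1\le M\|\chi-\chi^*\|. \tag{5}$$

**Choice of the cell point.** Let the cell points $\chi^k$ have weights $\pi_k$ and longest selected segments of length $h_k$. The secant errors and (2c) give

$$\Big|\sum_k\pi_kg_i(\chi^k)\Big|\le\sum_k\pi_kLh_k^2/4\qquad\text{for all }i.$$

Therefore $z=\sum_k\pi_kc^\top\chi^k\ge\sum_k\pi_k\big(\Lambda(\chi^k)-Mh_k^2/4\big)$. Some cell point $\chi$ thus satisfies

$$z\ge\Lambda(\chi)-Mh^2/4. \tag{6}$$

Each row vanishes somewhere in the selected cell, so $\|g(\chi)\|\le Lh$. With (6), this gives $c^\top\chi\le z+2Mh$. The last two claims in (4) follow.

**Repair.** Take $\chi'$ from Definition 2. Then $\|\chi'-\chi\|\le\Delta:=\kappa Lh$, and (3) gives

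$$\Lambda(\chi')=c^\top\chi'\ge\mathrm{opt}+\rho r^2-2r\Delta .$$

If $r\le1/\kappa$, the binary coordinates of $\chi$, $\chi^*$ and $\chi'$ coincide. Condition (ii) and the signs of $w$ then give $w^\top(\chi-\chi')\ge0$. By (5),

$$\Lambda(\chi)-\Lambda(\chi')\ge-M(r+\Delta)\Delta.$$

If $r>1/\kappa$, then (5) gives $\Lambda(\chi)-\Lambda(\chi')\ge-2M\Delta\ge-2M\kappa r\Delta$. In both cases (6) yields

$$\mathrm{opt}-z\le2r\Delta+2M\kappa(r+\Delta)\Delta+Mh^2/4-\rho r^2 .$$

The coefficient of $rh$ is $2\kappa L+2n\kappa^3L^2$, and that of $h^2$ is $2n\kappa^4L^3+n\kappa L/4$. Both are at most $A$. □

### 3.3 The Number of Rounds

Call a round *$\epsilon$-accurate* if $\mathrm{opt}-z\le\epsilon$ and one of its cell points satisfies $\|g(\chi)\|\le\epsilon$ and $c^\top\chi\le z+\epsilon$. Such a round delivers both a dual bound and a matching almost feasible point.

**Theorem 1.** *Let the model be $\kappa$-regular and let $F$ be a feedback set. Let $c_1,\dots,c_n\in[-1,1]$ be independent with densities at most $\phi$. For $\epsilon\in(0,1)$, put $\ell=\lceil\log_2(2A/\epsilon)\rceil$, and let $R_\epsilon$ be the total number of rounds that are not $\epsilon$-accurate.*

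*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$, we have $R_\epsilon\le10n^2A\phi\,\ell/\delta$ for all $\epsilon$ simultaneously.*

*(b) We have $\mathbb E R_\epsilon\le20n^2A\phi\,\ell^2$.*

*(c) Each round adds at most $2m+1$ breakpoints per variable.*

*Proof.* Part (c) follows from Lemma 2.

Consider the cell point of Lemma 4. Since $r,h\le1$, the round is $\epsilon$-accurate if $h\le\epsilon/(2A)$. Otherwise, charge the round to a longest segment selected by this cell point. The segment has length $h=2^{-k}$ with $0\le k<\ell$. It is bisected in this round and is never charged again. Using $\rho=0$, we obtain $R_\epsilon\le n2^\ell$ for every cost vector.

Now let $\rho=\delta/(2n\phi)$, which is at most $1$ because $\phi\ge\frac12$. By Lemma 3, (3) holds with probability at least $1-\delta$. In that event, (4) gives $\rho r^2\le Ah(r+h)$, and hence $r\le2Ah/\rho$. A charged segment of variable $v$ therefore lies within distance $2Ah/\rho$ of $\chi^*_v$. For each $v$ and $h$, at most $4A/\rho+2\le5A/\rho$ dyadic segments do so. Thus $R_\epsilon\le5n\ell A/\rho$, which is (a).

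With $C=10n^2A\phi\ell$, part (a) implies $\mathbb P(R_\epsilon>s)\le C/s$ for all $s>0$. Summing over the integers $s\le n2^\ell$ gives

$$\mathbb ER_\epsilon\le1+C\big(1+\ln(n2^\ell)\big)\le2C\ell,$$

since $n\le2^\ell$ and $\ell\ge7$. □

For an acyclic model with blocks of bounded size, Theorem 1 gives, with probability $1-\delta$, accuracy $\epsilon$ after a sequence of root linear programs. Their number and size are polynomial in $n$, $m$, $\kappa$, $L$, $\phi$, $1/\delta$ and $\log(1/\epsilon)$.

The proof permits two variations.

- The sets $\Phi_t$ need not be computed exactly. One may admit a cell with longest side $h$ whenever every row of the block has absolute value at most $Lh/2$ at its center. This keeps all feasible cells and preserves the bound $\|g(\chi)\|\le Lh$.
- Suppose that the graph joining variables of a common block has treewidth $\omega$. The convex hull of all jointly admissible selections then has an extended formulation with $O(nN^{\omega+1})$ variables [2, 15]. With this hull in place of (2d), Lemma 2 and Theorem 1 hold for $F=\emptyset$. Under our additional assumptions, the factor $(1/\epsilon)^{\omega+1}$ of [2] thus becomes the $(\omega+1)$-th power of a polynomial times $\log(1/\epsilon)$.

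Some assumption on the costs is needed, as the familiar subset-sum example shows; compare [2].

**Example 3.** Let $s_0=\frac14$, $s_i=s_{i-1}+a_ib_i$ for $i\in[k]$, and $\xi=\frac14+(s_k-\beta)^2$. Here the $b_i$ are binary, $a_i>0$, $\sum_ia_i\le\frac12$ and $\beta\in[\frac14,\frac34]$. This model is acyclic and regular, with $\kappa=O(k)$ and $L=O(1)$. Minimizing $\xi$ to polynomially many digits solves the subset-sum problem.

## 4 The Closure of Models with Cycles

We now take $F=\emptyset$ and allow cycles. A *linear model* is a model (1) in which every row is affine with rational coefficients, has at most three variables, and forms its own block. Inequalities are written with private slack variables. We first show that such rows can impose equations between measures.

### 4.1 Equations Between Measures

Let $J=[\frac23,1]$. A *register* is a continuous variable $s$ and a binary variable $b$, together with the rows $s\le b$ and $s\ge\frac23b$.

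In a consistent family, the first row forces $\mu_s(\{0\})\ge\mu_b(\{0\})$, and the second forces $\mu_s(J)\ge\mu_b(\{1\})$. Hence both are equalities, and $\mu_s$ is concentrated on $\{0\}\cup J$. We call the restriction $\nu$ of $\mu_s$ to $J$ the *content* of the register. Every measure on $J$ of mass at most one is a possible content.

A map $f(s)=\alpha s+\beta$ is *admissible* if its coefficients are rational, $0<\alpha<\frac23$ and $f(J)\subseteq J$. We write $f\nu$ for the image of $\nu$ under $f$, and $\delta_s$ for the unit mass at $s$.

**Lemma 5.** *Consider a finite system of equations in unknown finite measures on $J$. Let each side be a finite sum of terms $\nu$, $f\nu$ or $p\,\delta_1$, where $\nu$ is an unknown, $f$ is admissible, and $p$ is the mean of a given binary variable. One can construct a linear model, with a register for each unknown, such that the following hold.*

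- *The contents in every consistent family solve the system.*
- *Every solution in which all unknowns and all sides have mass at most one comes from a consistent family.*

*Proof.* For a binary variable $b'$ with mean $p$, the row $s=b'$ expresses $\nu=p\,\delta_1$. The rows $s=0$ and $s=s'$ express $\nu=0$ and $\nu=\nu'$.

The row $s=s'+s''$ on three distinct registers expresses $\nu=\nu'+\nu''$. Indeed, $s'$ and $s''$ cannot both lie in $J$, since their sum would exceed one. Conversely, suppose that $\nu=\nu'+\nu''$. Take the image of $\nu'$ under $u\mapsto(u,u,0)$, add the image of $\nu''$ under $u\mapsto(u,0,u)$, and put the remaining mass at the origin. This measure has the required marginals.

Finally, consider the row $s'=\alpha s+\beta b$, where $(s,b)$ is a register and $s'$ belongs to another register. The event $\{s\in J,\ b=0\}$ has probability zero, because it gives $s'\in(0,\frac23)$. Since $\mu_s(J)=\mu_b(\{1\})$, the event $\{s=0,\ b=1\}$ has probability zero as well. Hence $\nu'=f\nu$. For the converse, take the image of $\nu$ under $u\mapsto(s,b,s')=(u,1,f(u))$ and put the remaining mass at the origin.

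Now give every term a register. Build each side from a zero register by adding one term at a time, and equate the two final registers. Every auxiliary content is dominated by one side, so its mass is at most one whenever that of the side is. □

### 4.2 Characterization of the Closures

**Definition 3.** A set $K\subseteq[0,1]^d$ is *enumerable* if it consists of the points of $[0,1]^d$ satisfying a recursively enumerable family of non-strict linear inequalities with integer coefficients.

**Theorem 2.** *(a) Every coordinate projection of the closure of a linear model is enumerable.*

*(b) Let $P\subseteq[0,1]^d$ be a rational polytope and let $K\subseteq[0,1]^d$ be enumerable; either may be empty. There is a linear model with designated variables $y_1,\dots,y_d$ whose feasible set projects onto $P$ and whose closure projects onto $\operatorname{conv}(P\cup K)$. If $K=\emptyset$, the closure equals the feasible set. The model can be computed from $P$ and a program enumerating the inequalities of $K$.*

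*Proof.* For a uniform grid, the projection of (2) is a rational polytope whose inequalities can be computed. By Lemma 1 and compactness, the intersection of these polytopes is the projection of the closure. This proves (a). Part (b) is proved in Appendix A. □

**Example 4.** A disc in $[0,1]^2$ with rational center and radius is enumerable. So there is a linear model whose feasible set projects onto the center and whose closure projects onto the whole disc.

In [3], cuts are also generated from larger, overlapping parts of an expression tree. Parts of bounded size do not remove this behavior.

**Corollary 1.** *Fix $r$, and add the MPIP of every set of at most $r$ rows to (2). For $P$ and $K$ as in Theorem 2, there are still a linear model and a rational linear map that takes the feasible set onto $P$ and the strengthened closure onto $\operatorname{conv}(P\cup K)$.*

*Proof.* Every finite graph has finite covers of arbitrarily large girth. Copy the variables and rows of the model from Theorem 2 according to a cover of girth greater than $2r$. Any $r$ rows now form a forest, so their measures in a consistent family can be glued to a joint measure. By the first part of the proof of Lemma 1, the new cuts do not change the closure.

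Consistent families of the original model lift to the cover. Conversely, averaging over the copies turns a consistent family of the cover into one of the original model. The average of the copies of $y$ therefore maps the closure onto $\operatorname{conv}(P\cup K)$.

Feasible points lift as well. A feasible point of the cover averages to a finitely supported family, and such families have mean $y\in P$ by Step 4 of Appendix A. □

### 4.3 Consequences for Refinement

In the following statements, breakpoints may be placed arbitrarily. They therefore apply to every refinement rule.

**Corollary 2.** *The following hold for linear models with objective $\min y$ and $\mathrm{opt}=1$.*

*(a) No algorithm distinguishes models whose closure equals their feasible set from models whose root gap is $1$ for every discretization.*

*(b) Among models whose closure equals their feasible set, the number of segments needed for a root gap of at most $\frac12$ is not bounded by any computable function of the encoding length.*

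*(c) For every computable function $T$ on the positive integers, there is a fixed model with closure bound $1$ for which, for all $k\ge1$, every discretization with at most $T(k)$ segments per variable has root gap at least $1/k$.*

*(d) There is a model whose closure bound is not a computable number.*

*Proof.* We use Theorem 2 with $d=1$ and $P=\{1\}$. For (a), take a program that simulates a given Turing machine and outputs the inequality $-1\ge0$ if it halts. Then $K=\emptyset$ if the machine halts, and $K=[0,1]$ otherwise.

Given $N$ and a rational $q$, consider the statement that some discretization with at most $N$ segments per variable has root bound at least $q$, or greater than $q$. It is a first-order sentence over the reals, so it is decidable by Tarski's theorem. A computable bound in (b) would therefore let us decide the problem in (a).

For (c), Kleene's recursion theorem provides a program that first constructs the model belonging to its own code. For $k=1,2,\dots$ it then does the following. It outputs $ky\ge k-1$, and it stops if some discretization with at most $T(k)$ segments per variable has root bound greater than $1-1/k$. If it stopped at $k$, the closure bound would be $1-1/k$, and no root bound could exceed this value. So it never stops. Hence $K=\{1\}$, and all the claimed gaps occur.

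For (d), let $H$ be a recursively enumerable, undecidable set of positive integers and take $K=[\sum_{k\in H}4^{-k},1]$. □

The models in (b) are regular by Example 2. Changing $c$ by at most $\frac18$ in the $1$-norm changes every root gap by at most $\frac14$. Thus regularity, random costs and an exact closure together give no computable bound unless cycles are controlled.

The same models apply to the sparse moment hierarchy of polynomial optimization, which converges to the optimum under the running intersection property [8]. We use one clique per row and write the domains as $\chi_v(1-\chi_v)\ge0$ or $\chi_v(1-\chi_v)=0$.

**Corollary 3.** *For cliques of size at most three that need not have the running intersection property, it is undecidable whether the sparse moment hierarchy converges to the optimal value. Its limit can be a noncomputable number.*

*Proof.* Replace each occurrence of a variable by a fresh copy, tied to the original by an equation. This preserves the closure bound, and any two rows now share at most one variable. Only univariate moments are shared between cliques, so every consistent family is feasible at every level of the hierarchy.

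Conversely, the domain constraints bound all truncated moments, so optimal moment sequences have a coordinatewise convergent subsequence. The quadratic module of each clique is Archimedean. By Putinar's theorem [12], a linear functional that is nonnegative on such a module is integration against a measure on its solution set. Hence the limit is represented on each clique by a measure on $X_t$. Equal univariate moments on $[0,1]$ imply equal marginals, so these measures form a consistent family. The hierarchy thus converges to the closure bound, and Corollary 2 applies. □

## 5 Conclusion

We have analyzed the combination of implication cuts and adaptive refinement proposed in [3]. For regular models with random costs, branching is needed only on a feedback set. Bisection then reaches accuracy $\epsilon$ with an expected number of breakpoints polynomial in the size, the regularity, smoothness and density constants, and $\log(1/\epsilon)$. If cycles are left unbroken, the limit relaxation can project onto any enumerable convex set, and no algorithm can tell whether refinement will close the gap.

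Several questions remain. Theorem 1 counts rounds and sizes of linear programs, and we have not tested the loop computationally. Its constant $\kappa$ can be exponential in the depth of an expression graph, and it would be useful to know when random right-hand sides of inequalities can replace this assumption. On the negative side, we do not know whether exactness of the closure is decidable for models with a single cycle or for pooling problems.

## A Proof of Theorem 2(b)

The construction expresses infinitely many linear inequalities as one inequality between atomic measures.

**Step 1: A polynomial description of $K$.** We use the Davis–Putnam–Robinson–Matiyasevich theorem [9]. It states that, from a program enumerating a set $E\subseteq\mathbb N^s$, one can compute an integer polynomial $D$ in $k\ge s$ variables whose zeros in $\mathbb N^k$ project onto $E$. Here $0\in\mathbb N$.

Write the inequalities of $K$ as $a_0+\sum_{j=1}^da_jy_j\ge0$, and write each coefficient as a difference of two natural numbers. We obtain integer linear forms $a_0(u),\dots,a_d(u)$ and an integer polynomial $D(u)$ such that the enumerated coefficient vectors are exactly the vectors $a(u)$ with $u\in\mathbb N^k$ and $D(u)=0$. Put

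$$Q_0=a_0+D^2\sum_{j=0}^da_j^2,\qquad Q_j=a_j\quad(j\in[d]).$$

If $D(u)\ne0$ and $y\in[0,1]^d$, then

$$Q_0(u)+\sum_{j=1}^dQ_j(u)y_j\ge\sum_{j=0}^d\big(a_j(u)^2-|a_j(u)|\big)\ge0.$$

Hence

$$K=\Big\{y\in[0,1]^d:\ Q_0(u)+\sum_{j=1}^dQ_j(u)y_j\ge0\ \text{ for all }u\in\mathbb N^k\Big\}. \tag{7}$$

Let $q$ bound the degrees, and write $Q_j(u)=\sum_eQ_{je}u^e$ over the exponent vectors $e$ of total degree at most $q$. For $l\in[k]$, the binomial theorem gives

$$(u+\mathbf e_l)^e=\sum_{e'}C^l_{ee'}u^{e'}$$

with nonnegative integers satisfying $\sum_{e'}C^l_{ee'}\le2^q$.

**Step 2: Words as points.** For $l\in[k]$, let

$$f_l(s)=\frac23+\frac{s+l-1}{3k+3}.$$

These maps are admissible and injective. Their images of $J$ are pairwise disjoint and do not contain $1$. For a word $\omega=l_1\cdots l_i$ over $[k]$, put $\langle\omega\rangle=f_{l_1}\circ\dots\circ f_{l_i}(1)$, the empty word giving $1$. Distinct words then give distinct points. Let $u(\omega)\in\mathbb N^k$ count the occurrences of each letter. Every vector in $\mathbb N^k$ arises in this way.

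**Step 3: The system of measure equations.** Introduce binary variables $b_0,\dots,b_d$, and denote their means by $p_0,\dots,p_d$. Fix an integer

$$N\ge\max\Big\{2^{q+1}k,\ 2\sum_{j,e}|Q_{je}|\Big\}.$$

Apply Lemma 5 to the following system in the unknowns $\sigma_j$, $\nu_{je}$ and $\tau$, reading integer multiples as repeated sums:

$$N\sigma_j=p_j\delta_1, \tag{8a}$$

$$N\nu_{je}=\mathbb 1_{e=0}\,\sigma_j+\sum_{l\in[k]}\sum_{e'}C^l_{ee'}\,f_l\nu_{je'}, \tag{8b}$$

$$\sum_{j,e}Q_{je}^+\,\nu_{je}=\sum_{j,e}Q_{je}^-\,\nu_{je}+\tau. \tag{8c}$$

Here $Q_{je}^+$ and $Q_{je}^-$ are the positive and negative parts of $Q_{je}$.

Equation (8a) determines $\sigma_j$. After division by $N$, (8b) is a fixed-point equation for the tuple $(\nu_{je})_e$. In the maximum of the total variation norms, the corresponding map contracts by the factor $k2^q/N\le\frac12$. So the solution is unique, and all its masses are at most $2/N^2$. Iterating from zero adds the words of one further length in each step, which gives

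$$\nu_{je}=p_j\sum_\omega N^{-|\omega|-2}\,u(\omega)^e\,\delta_{\langle\omega\rangle}, \tag{9}$$

with $0^0=1$. Equation (8c) now reads

$$\tau=\sum_\omega N^{-|\omega|-2}\Big(\sum_{j=0}^dp_jQ_j(u(\omega))\Big)\delta_{\langle\omega\rangle}.$$

The atoms are distinct, so $\tau$ is nonnegative if and only if

$$\sum_{j=0}^dp_jQ_j(u)\ge0\qquad\text{for all }u\in\mathbb N^k. \tag{10}$$

In that case, the sides of (8a), (8b) and (8c) have masses at most $1$, $2/N$ and $1/N$, respectively, and every unknown has mass at most one. By Lemma 5, a vector $p\in[0,1]^{d+1}$ comes from a consistent family of these rows if and only if it satisfies (10).

**Step 4: The output variables.** Let $q^1,\dots,q^s$ be the vertices of $P$. Add continuous variables $\theta_1,\dots,\theta_s$ and $y_1,\dots,y_d$ with

$$b_j\le b_0,\qquad b_0+\sum_i\theta_i=1,\qquad y_j=b_j+\sum_i\theta_iq^i_j\qquad(j\in[d]). \tag{11}$$

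Split the longer rows into rows with three variables by introducing partial sums in $[0,1]$.

*The closure.* The mean of a consistent family satisfies all affine rows, hence (11), and it satisfies (10). If $p_0=0$, then $p=0$ and the mean of $y$ lies in $P$. If $p_0>0$, then $(p_1,\dots,p_d)/p_0\in K$ by (7), so the mean of $y$ lies in $\operatorname{conv}(P\cup K)$.

Conversely, let $\bar y\in K$. Set $b_0=1$ and $\theta=0$, let $b_1,\dots,b_d$ be independent with means $\bar y_1,\dots,\bar y_d$, and put $y_j=b_j$. This defines measures for the rows in (11). Since $p=(1,\bar y)$ satisfies (10), Step 3 supplies measures for the other rows. The two parts share only the variables $b_j$, whose marginals agree. So $\bar y$ lies in the projection of the closure.

*The feasible set.* By (9), the measure $\nu_{00}$ has infinite support whenever $p_0>0$. Thus every finitely supported consistent family has $p_0=0$, and its mean of $y$ lies in $P$. This applies in particular to every feasible point, viewed as a family of unit masses.

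Conversely, every point of $P$ is attained by choosing $\theta$ accordingly and setting all $b_j$ and all registers to zero. So the feasible set projects onto $P$. The closure is convex and contains the feasible set, so it projects onto $\operatorname{conv}(P\cup K)$.

Finally, let $K=\emptyset$. Then every consistent family has $p=0$, and all contents vanish. All binary variables therefore have mean zero, and the mean is itself a feasible point. Hence the closure equals the feasible set. Every step of the construction is effective. □
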